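# Uniform Minimizers in Robust Constrained MDPs: Exact Limits on Existence and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of policy optimization for robust constrained Markov decision processes (RCMDPs) assumes a *uniform minimizer*: one stationary policy that minimizes a max-type surrogate from every state at once. We determine how closely this property can be guaranteed, and what it buys when it holds.

First, we characterize all closed, monotone notions of approximate optimality that some stationary policy can always meet from all states. They are exactly those met by dynamic programming on one scalar stage cost. Under rectangular uncertainty, that cost can be taken to be $\max_i\mu_ic_i(s,a)$. For example, with one constraint of threshold $b$ and effective horizon $H$, nontrivial bounds $\epsilon$ on sub-optimality and $\delta$ on violation are attainable uniformly if and only if $\epsilon\delta\ge b(H-b)$. This holds with or without model uncertainty.

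Second, suppose a uniform minimizer exists. With one constraint, and uncertainty that preserves supports, we match its values to accuracy $\epsilon$ in $O(|S|H\log(2H/\epsilon))$ robust Bellman sweeps. Neither condition can be dropped unless $\mathrm{NP}=\mathrm{RP}$.

## 1 Introduction

A controller designed in a simulator should respect its safety limits even when the simulator is inaccurate. The RCMDP expresses this requirement as

$$
\min_\pi\ V^\pi_{c_0}(s_0)\quad\text{s.t.}\quad V^\pi_{c_n}(s_0)\le b_n,\qquad n=1,\dots,K,\tag{1}
$$

where each discounted cost $V^\pi_{c_i}$ is evaluated under its own worst-case model. Ganguly, Panaganti, Ghosh and Wierman [1] replace (1) by the minimization of

$$
\Phi^\pi(s)=\max\Big\{V^\pi_{c_0}(s)/\lambda,\ \max_{n\ge1}\big[V^\pi_{c_n}(s)-b_n\big]\Big\}\tag{2}
$$

for a large $\lambda$. Their Assumption 3 requires one stationary policy to minimize $\Phi^\pi(s)$ at every state $s$.

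For a single cost, Bellman's principle provides such a policy. For several costs it may fail to exist. An approximate version might still always hold, and the exact version might make the problem easy. This leads to our question:

> *How nearly does a uniform minimizer always exist, and when one exists, can it be computed?*

**Our Contributions**

- **Existence.** We answer the first part for every closed, monotone way of comparing two value vectors (Theorem 4.1). This covers additive, multiplicative and bicriteria approximation, and nonconvex utilities. In the worst case, no choice of randomized stationary policies, however expensive to compute, improves on solving one unconstrained problem with a scalar stage cost.
- **Exact constants.** The characterization gives the trade-off $\epsilon\delta\ge b(H-b)$, and a price of exactly $K+1$ for the min-max objective. For (2) with one constraint and large $\lambda$, the best uniform guarantee is attained by ignoring the objective altogether (Corollary 5.1).
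- **Computation.** With one constraint and fixed supports, a uniform minimizer has a rigid structure. We use it to obtain an algorithm with logarithmic dependence on $1/\epsilon$ (Theorem 4.2). The bounds stated in [1] are of order $\epsilon^{-4}$, or $\epsilon^{-2}$ with a known feasibility margin.
- **Hardness.** With two constraints, (1) is NP-hard under all three assumptions of [1]. With one constraint and variable supports, minimizing (2) is intractable even when a uniform minimizer is promised (Theorems 6.1 and 6.2).

### 1.1 Related Works

**CMDP:** Optimal constrained policies depend on the initial state [2] and can violate Bellman's principle [3]. Chang [4] studies uniform feasibility and optimality through dynamic programming on restricted action sets. We know of no earlier determination of the worst-case loss caused by uniformity.

**Robust MDP:** With one cost and $(s,a)$-rectangular uncertainty, a deterministic stationary policy is optimal from all states [5, 6]. The recent paper [7] studies which models of uncertainty admit exactly uniformly optimal policies. Our question concerns several costs and approximate optimality.

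**RCMDP:** The surrogate (2) was proposed as an alternative to the epigraph method [8]. Kitamura et al. [9] later refuted the general subgradient dominance property behind that method, and proved that RCMDP feasibility is NP-hard. Their hardness statement neither bounds $K$ nor imposes a uniform minimizer. Policies with memory can outperform Markov ones [10]. We keep the stationary class used in [1].

**Scalarization:** Bowling et al. [11] give axioms under which a preference order is represented exactly by a Markov reward. Our comparisons need not be transitive, and we assume no independence axiom. The factor-$m$ upper bound from scalarizing $m$ nonnegative costs is classical; see [12]. The new part of Theorem 4.1 is necessity, whose proof uses Debreu's theorem on least concave utilities [13].

## 2 Problem Formulation

**RCMDP:** An instance has finite state and action sets $S,A$, a discount $\gamma\in(0,1)$, and a cost vector
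$$c(s,a)=(c_0,\dots,c_K)(s,a)\in X:=[0,1]^m,\qquad m=K+1.$$
Put $H=1/(1-\gamma)$, and let $b_n\in[0,H]$ and $\lambda\ge1$. The uncertainty set is $\mathbb P=\prod_{s,a}\mathbb P_{s,a}$, with each $\mathbb P_{s,a}\subseteq\Delta(S)$ nonempty and compact. An instance is *ordinary* if $\mathbb P$ is a singleton.

Policies are stationary and may randomize. We write
$$V^\pi_{c_i}(s)=\max_{P\in\mathbb P}V^{\pi,P}_{c_i}(s),\qquad v^\pi(s)=\big(V^\pi_{c_i}(s)/H\big)_{i=0}^K\in X.$$
The *gap* of a policy at $s$ is its objective value minus the optimum of (1) started at $s$. Its *violation* is $\max_n[V^\pi_{c_n}(s)-b_n]$.

Robust values, for a fixed policy or an optimal one, are fixed points of monotone $\gamma$-contractions [5, 6]. A *sweep* evaluates $\max_{p\in\mathbb P_{s,a}}p\cdot U$ at all $(s,a)$ for one vector $U$.

**Uniform guarantees:** A *guarantee* is a closed set $\mathcal G\subseteq X\times X$ that is monotone:
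$$(x,y)\in\mathcal G,\quad x'\le x,\quad y'\ge y\quad\Longrightarrow\quad(x',y')\in\mathcal G\qquad(x',y'\in X).$$
Membership means that the cost vector $x$ is acceptable when a competitor achieves $y$. A policy $\pi$ *meets* $\mathcal G$ if
$$(v^\pi(s),v^{\pi'}(s))\in\mathcal G\qquad\text{for all states }s\text{ and all policies }\pi'.$$

We call $\mathcal G$ *coordinatewise* if $(x,y)\in\mathcal G$ whenever $(x_ie_i,y)\in\mathcal G$ for every $i$. For instance, minimizing (2) within a given error at all states is a coordinatewise guarantee.

## 3 Dynamic Programming Approach for Uniform Minimizers

### 3.1 Our Proposed Approach

**Intuition:** The surrogate takes a maximum after summing over time, which breaks the Bellman recursion. Applying a nonlinear function to each stage cost preserves the recursion, and Jensen's inequality controls the loss.

For a continuous, convex, nondecreasing $f:X\to\mathbb R$, define
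$$
\hat f(y)=\max\{\mathbb E f(\zeta):\ \zeta\text{ random in }\{0,1\}^m,\ \mathbb E\zeta=y\},
\qquad
\mathcal G_f=\{(x,y):f(x)\le\hat f(y)\}.
$$
The function $\hat f$ is the concave envelope of $f$. It is continuous and nondecreasing, and $\hat f\ge f$. For $\mu\in\mathbb R^m_+$, let $f_\mu(x)=\max_i\mu_ix_i$.

**Proposition 1.** *Let $\bar\pi$ be optimal from all states for the scalar stage cost $f(c(s,a))$. If the instance is ordinary, then $\bar\pi$ meets $\mathcal G_f$. If $f=f_\mu$, then $\bar\pi$ meets $\mathcal G_f$ in every instance.*

### 3.2 Policy Optimization Algorithm

When a uniform minimizer exists, we want to do better than a worst-case guarantee. Let $K=1$. Put $g_0=c_0/\lambda$ and $g_1=c_1-b_1/H$. Denote their robust values by $V_i^\pi$ and their optimal values by $V_i^*$. Then $|g_i|\le1$ and $\Phi^\pi=\max\{V_0^\pi,V_1^\pi\}$.

Let $N(s,a)$ be the set of possible successors of $(s,a)$. Define
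$$Q_i[U](s,a)=g_i(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}p\cdot U,$$
extended linearly to mixed actions.

The algorithm grows a set $Z$ of finished states, which its policy never leaves. It first handles states where both costs can be optimized together. It then handles states where one cost can be optimized while the other stays below it. Finally, it balances the two costs on the remaining states.

Below, to *solve* an equation means to run $\lceil H\log(2H/\tau)\rceil$ steps of value iteration from the constant $-H$. The result $W$ and the exact solution $W^*$ satisfy $W^*-\tau\le W\le W^*$.

**Algorithm 1.** Input: an accuracy $\epsilon$. Set $\tau=\epsilon/(4H)$.

1. For $i=0,1$, solve the unconstrained robust MDP with cost $g_i$. Call the result $L_i$ and set $U_i=L_i$. An action $a$ is *$i$-tight* at $s$ if $Q_i[U_i](s,a)\le L_i(s)+2\tau$ for the current $U_i$.
2. By successive deletion, find the largest set $Z$ in which every state $s$ has an action $a$ that is both 0-tight and 1-tight and has $N(s,a)\subseteq Z$. Let $\pi$ use these actions on $Z$.
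3. For $i=0$ and then $i=1$, set $j=1-i$ and $Y=S\setminus Z$. Call an action *admissible* if it is $i$-tight and all its successors lie in $Y\cup Z$.
   - (a) Delete from $Y$ states with no admissible action, until there are none.
   - (b) Solve $W(s)=\min_{a\text{ admissible}}Q_j[W](s,a)$ on $Y$, with $W=U_j$ on $Z$.
   - (c) If some $s\in Y$ has $W(s)>L_i(s)+(i+1)\tau$, delete it and return to (a).
   - (d) On $Y$, set $U_j=W$ and let $\pi$ be greedy for (b). Add $Y$ to $Z$.
4. On $Y=S\setminus Z$, solve
$$W(s)=\min_{q\in\Delta(A)}\max_{i=0,1}Q_i[W_i](s,q),$$
where $W_i=W$ on $Y$ and $W_i=U_i$ on $Z$. On $Y$, set $U_0=U_1=W$ and let $\pi$ be greedy. Output $\pi$.

The minimization in Step 4 is a small linear program at each state.

## 4 Theoretical Results

Our first result says that Proposition 1 cannot be improved.

**Theorem 4.1.** *Let $\mathcal G$ be a guarantee.*

*(a) Every ordinary instance has a policy meeting $\mathcal G$ if and only if $\mathcal G\supseteq\mathcal G_f$ for some continuous, convex, nondecreasing $f$.*

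*(b) Every instance has a policy meeting $\mathcal G$ if and only if $\mathcal G\supseteq\mathcal G_{f_\mu}$ for some $\mu\in\mathbb R_+^m$.*

*(c) If $\mathcal G$ is coordinatewise, the conditions in (a) and (b) are equivalent.*

The scalarization depends only on $\mathcal G$, so the same one serves all instances. Randomization never improves the worst-case guarantee, since $\bar\pi$ can be taken deterministic.

The second result uses two assumptions.

**Assumption U** ([1, Assumption 3]). Some policy $\hat\pi$ minimizes $\Phi^\pi(s)$ for every $s$.

**Assumption F.** For each $(s,a)$, every $p\in\mathbb P_{s,a}$ has support exactly $N(s,a)$.

Assumption F holds for KL balls of radius less than $-\log(1-p_{\min})$, where $p_{\min}$ is the smallest positive nominal probability. It requires no irreducibility, and our bound does not depend on $p_{\min}$.

**Theorem 4.2.** *Let $K=1$ and $\epsilon\in(0,1]$, and suppose Assumptions U and F hold. Algorithm 1 uses $O(|S|H\log(2H/\epsilon))$ sweeps and returns a policy $\pi$ with*
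$$V_i^\pi(s)\le V_i^{\hat\pi}(s)+\epsilon\qquad\text{for all }s\text{ and }i=0,1.$$
*If (1) is feasible and $\lambda=2H/\epsilon$, then running it with accuracy $\epsilon/\lambda$ gives gap and violation at most $\epsilon$, with the same order of sweeps.*

### 4.1 Proof Outline

**From policies to a convex relation:** We form one infinite MDP whose states are all finite decision trees. By compactness, a single policy meets $\mathcal G$ on all of them. We record the pairs consisting of its value and a competitor's value. Joining two trees by a coin makes this relation convex. Joining them by a decision gives a second property, because the competitor may take either branch.

**Technical Challenge:** This relation need not be transitive, so expected utility theory does not apply directly. We show that the decision property forces the support functions of its sections to order the interior of $X$ consistently. A least convex representation of that order then supplies $f$.

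**Structure of a uniform minimizer:** Suppose one term of (2) is strictly larger than the other at some state. Under fixed supports, any downstream improvement of that term is felt at that state. Hence the term is already optimal everywhere downstream. With two terms, only the cases treated in Steps 2–4 remain.

## 5 Consequences for Constrained Problems

**Corollary 5.1.** *Statements (i)–(iii) hold both for the class of ordinary instances and for the class of all instances.*

*(i) Let $K=1$, $b=b_1\in(0,H)$, $0\le\epsilon<H$ and $0\le\delta<H-b$. A policy with gap at most $\epsilon$ and violation at most $\delta$, from every state at which the constraint can be met, always exists if and only if*
$$\epsilon\delta\ge b(H-b).$$
*The stage cost $\max\{\delta c_0,(H-b)c_1\}$ then produces one.*

*(ii) Let $K=1$, $b\in(0,H)$ and $\lambda\ge2H^2/(b(H-b))$. The smallest additive error to which (2) can always be minimized at all states is $H/\lambda$.*

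*(iii) For the objective $\max_iV_{c_i}^\pi$, the best uniform approximation factor is $K+1$, and the best uniform additive error is $KH/(K+1)$.*

*(iv) For the Lagrangian-type objective $\sum_iV^\pi_{c_i}$, the best uniform factor is $1$ over ordinary instances and $K+1$ over all instances.*

Here "always" ranges over all discounts, with thresholds and errors fixed as fractions of $H$.

The reduction from (1) to (2) requires accuracy $\epsilon/\lambda$. By (ii), for large $\lambda$ this cannot be guaranteed uniformly for any $\epsilon<H$. Assumption U therefore remains a real restriction even when it is relaxed to that accuracy.

## 6 Discussions and Limitation

**Relaxing $K=1$:** Besides Assumption U, the analysis in [1] makes two assumptions. An optimal policy is feasible with margin $\xi>0$. Also, $\gamma p\le\beta p_0$ entrywise for some $\beta<1$, where $p$ is any model and $p_0$ is the nominal one. These do not suffice for two constraints.

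**Theorem 6.1.** *Consider instances with $K=2$, $\gamma=1/4$ and KL balls of a common radius that satisfy Assumptions U and F and the two conditions above, with $\beta=1/2$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a policy with violation at most $\epsilon$ in time polynomial in the input size, $1/\xi$ and $1/\epsilon$.*

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has the guarantees stated in [1, Theorems 4.1 and 6.1] for general $K$. The proof of [1, Lemma B.3] uses $V^\pi_{c_i}\ge V^{\hat\pi}_{c_i}$ at all states for one index $i$. Assumption U gives this comparison only for the maximum in (2).

**Relaxing Assumption F:** If nature can remove transitions, one constraint is already hard.

**Theorem 6.2.** *Consider instances with $K=1$, $\gamma=0.995$, $\lambda=1$, $b_1=0$ and KL balls of a common radius that satisfy Assumption U. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a policy with $\Phi^\pi(s_0)\le\Phi^{\hat\pi}(s_0)+1/2$.*

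**Limitations:** The necessity proof of Theorem 4.1 uses compactness. It gives no bound on the size or horizon of an instance that defeats a given guarantee. The instances in Theorem 6.2 have a large radius and violate $\gamma p\le\beta p_0$.

## 7 Conclusions and Future Works

In the worst case, asking one stationary policy to perform well from every state leaves exactly the guarantees of scalar dynamic programming. When an exact uniform minimizer exists, it makes the problem tractable for one constraint and fixed supports, and both restrictions are needed.

Two questions remain. One is the best uniform guarantee for a given number of states. The other is whether $\gamma p\le\beta p_0$ can replace Assumption F when $K=1$.

## A Proof of Proposition 1

Fix a state. Let $v^{\pi,P}$ be the normalized value vector under the model $P$, and let $r^{\pi,P}$ be the normalized value of the cost $f\circ c$. These are the averages of $c$ and $f\circ c$ under the same occupancy measure. Jensen's inequality gives
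$$f(v^{\pi,P})\le r^{\pi,P}\le\hat f(v^{\pi,P}).$$
Since $\bar\pi$ is optimal and $\hat f$ is nondecreasing, every $\pi'$ satisfies
$$\max_Pf(v^{\bar\pi,P})\le\max_Pr^{\bar\pi,P}\le\max_Pr^{\pi',P}\le\hat f(v^{\pi'}).$$
The left side equals $f(v^{\bar\pi})$ if $\mathbb P$ is a singleton. It also does if $f=f_\mu$, because the maxima over $P$ and $i$ commute. ∎

## B Proof of Theorem 4.1

Sufficiency is Proposition 1. Necessity rests on two lemmas. We write $[x,x']$ for a line segment and $x\vee x'$ for the coordinatewise maximum.

**Lemma B.1.** *Suppose every ordinary instance has a policy meeting $\mathcal G$. Then there is a convex guarantee $\mathcal K\subseteq\mathcal G$ that contains every $(x,x)$ and satisfies*
$$(x,y),(x',y')\in\mathcal K\ \Longrightarrow\ \exists z\in[x,x']:\ (z,y),(z,y')\in\mathcal K.\tag{3}$$
*If every instance has such a policy, $\mathcal K$ can also be taken closed under $\vee$.*

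*Proof.* Define *trees* recursively. A leaf is a pair $(y,n)\in X\times\mathbb N$, and $n$ is its label. Two trees with disjoint sets of labels can be joined under a *coin* node or a *decision* node. For the last assertion of the lemma, we also allow *nature* nodes.

Regard each tree as a state. The leaf $(y,n)$ is absorbing, with cost vector $y$. Every other tree has zero cost and moves to one of its two children. The child is chosen by a fair coin, by the agent, or by nature using any distribution, according to the type of the root.

A policy is a vector $\theta$ with one coordinate in $[0,1]$ for each tree whose root is a decision node. Define $x^\theta(E)$ to be $y$ at the leaf $(y,n)$. At the three types of nodes, define it as the average, the $\theta_E$-mixture, or the coordinatewise maximum of the children's vectors. The normalized value obeys the same recursion with an extra factor $\gamma$ at each internal node. It therefore tends to $x^\theta(E)$ as $\gamma\uparrow1$, uniformly in $\theta$.

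A finite family of trees that is closed under subtrees is a finite instance. Apply the hypothesis to it and take a limit point of the policies as $\gamma\uparrow1$. Since $\mathcal G$ is closed, we obtain $\theta$ such that
$$(x^\theta(E),x^{\theta'}(E))\in\mathcal G\quad\text{for all }\theta'\tag{4}$$
for every $E$ in the family. For each $E$, condition (4) is closed in $\theta$. By Tychonoff's theorem, one $\theta$ satisfies (4) for all trees. Fix this $\theta$.

Let $\mathcal K_N$ be the closure of the set of $(x,y)\in X^2$ such that
$$x\le x^\theta(E)\quad\text{and}\quad y\ge x^{\theta'}(E)$$
for some $\theta'$ and some $E$ whose labels are all at least $N$. These sets decrease with $N$. Each is a guarantee that contains the diagonal and lies in $\mathcal G$. The same is true of $\mathcal K=\bigcap_N\mathcal K_N$.

Take two points of $\mathcal K$. Approximate the first within $1/N$ using a tree $E$ with labels at least $N$. Approximate the second within $1/N$ using a tree $E'$ whose labels exceed those of $E$. The trees share no state, so their two competitors can be merged into one policy. Now join $E$ and $E'$.

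- A coin node shows that the midpoint of the two approximating pairs lies in $\mathcal K_N$.
- A decision node gives the conclusion of (3) in $\mathcal K_N$ for these pairs, since the competitor may select either child.
- A nature node shows that their coordinatewise maximum lies in $\mathcal K_N$.

Let $N\to\infty$ along a subsequence on which the mixing probability at the decision node converges. All three properties pass to $\mathcal K$. Finally, a closed midpoint-convex set is convex. ∎

A *capacity* is a nondecreasing function $w:\{0,1\}^m\to[0,1]$ with $w(\mathbf0)=0$ and $w(\mathbf1)=1$. For any function $w$ on the vertices, let $\underline w(x)$ and $\overline w(x)$ be the minimum and maximum of $\mathbb Ew(\zeta)$ over random vertices with mean $x$. For a capacity, $f=\underline w$ is continuous, convex and nondecreasing, and $\hat f=\overline w$.

We use the following theorem, stated with signs reversed.

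**Debreu's theorem** [13]. *Let $F$ be a continuous convex function on a convex set $D$. Let $\mathcal U$ be the set of continuous convex functions on $D$ that order its points exactly as $F$ does. There is $\psi\in\mathcal U$ such that every member of $\mathcal U$ equals $\phi\circ\psi$ for some convex function $\phi$ on $\psi(D)$.*

**Lemma B.2.** *If a convex guarantee $\mathcal K$ contains the diagonal and satisfies (3), then $\mathcal K\supseteq\mathcal G_{\underline w}$ for some capacity $w$.*

*Proof.* Put $D=(0,1)^m$. For $\nu\in\mathbb R^m$ and $x\in D$, define
$$h_\nu(x)=\min\{\nu\cdot y:(x,y)\in\mathcal K\}.$$
This function is finite, convex and nondecreasing, and $h_\nu(x)\le\nu\cdot x$. In particular, it is locally Lipschitz. Let $h$ and $k$ be any two such functions.

**Step 1: no point $u\in D$ and direction $d$ have directional derivatives $h'(u;d)>0>k'(u;d)$.**

Otherwise, on a short segment from $u$ to some $u'$, the function $h$ strictly increases and $k$ strictly decreases. Choose $y$ attaining $h(u)$ and $y'$ attaining $k(u')$. By (3), some $z\in[u,u']$ has $h(z)\le h(u)$ and $k(z)\le k(u')$. The first inequality forces $z=u$ and the second forces $z=u'$, a contradiction.

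**Step 2: if $k(x)<k(x')$, then $h(x)\le h(x')$.**

Let $r=k(x')$ and $p(t)=(1-t)x'+t(x\vee x')$ for $t\in[0,1]$. Monotonicity gives $k(p(t))\ge r$. By convexity, the segment $[x,p(t)]$ contains exactly one point $u(t)$ at which $k=r$. Explicitly,
$$u(t)=x+\frac{p(t)-x}{\kappa(p(t)-x)},$$
where $\kappa$ is the gauge of $\{z\in D:k(z)\le r\}-x$, a convex neighborhood of the origin. The gauge is Lipschitz and the denominator is at least 1. So $u$ is a Lipschitz curve in $D$, with $u(0)=x'$ and $u(1)\ge x$.

Suppose $h(x)>h(x')$. Then $h(u(1))>h(u(0))$. Hence at some $t$ both $u$ and $h\circ u$ are differentiable, and $(h\circ u)'(t)>0$. For $d=u'(t)$, this gives
$$h'(u(t);d)>0,\qquad k'(u(t);d)=0.$$
Replace $d$ by $d+\eta(x-u(t))$ for a small $\eta>0$. The directional derivative of $h$ stays positive. By sublinearity, that of $k$ is at most $\eta(k(x)-r)<0$. This contradicts Step 1.

**Step 3: given finitely many pairs $(x^j,y^j)\in D^2\setminus\mathcal K$, some capacity has $\overline w(y^j)<\underline w(x^j)$ for all $j$.**

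Separate $y^j$ from the compact convex set $\{y:(x^j,y)\in\mathcal K\}$. This gives $\nu_j$ such that $h_j:=h_{\nu_j}$ satisfies
$$h_j(y^j)\le\nu_j\cdot y^j<h_j(x^j).\tag{5}$$

Put $F=\sum_jh_j$. By Step 2, $F(x)\le F(x')$ implies $h_j(x)\le h_j(x')$ for every $j$. Thus $h_j+\eta F$ orders $D$ exactly as $F$ does, for every $\eta>0$. Take $\psi$ from Debreu's theorem and let $\eta\downarrow0$. We obtain $h_j=\phi_j\circ\psi$ with $\phi_j$ convex and nondecreasing. The function $\psi$ is nondecreasing because $F$ is.

By (5), $\psi(y^j)<\psi(x^j)$. By convexity, $\psi$ increases further when the segment from $y^j$ is extended past $x^j$. So $\psi(x^j)$ is interior to the interval $\psi(D)$, and $\phi_j$ has a subgradient $\sigma_j$ there. By (5), $\sigma_j>0$. For all $z\in D$,
$$\nu_j\cdot z\ge h_j(z)\ge h_j(x^j)+\sigma_j\big(\psi(z)-\psi(x^j)\big).$$
Therefore the affine function
$$B_j(z)=\psi(x^j)+\frac{\nu_j\cdot z-h_j(x^j)}{\sigma_j}$$
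satisfies $B_j\ge\psi$ on $D$ and $B_j(y^j)<\psi(x^j)$.

Let $o$ be the center of $X$. For each vertex $z$, put
$$w(z)=\lim_{t\uparrow1}\psi(o+t(z-o)).$$
The limit exists and is finite, since $\psi$ is convex and bounded above. The function $w$ is nondecreasing and $w\le B_j$, so $\overline w\le B_j$. If $\mathbb E\zeta=x\in D$, then
$$\psi(o+t(x-o))\le\mathbb E\,\psi(o+t(\zeta-o)).$$
Letting $t\uparrow1$ gives $\psi\le\underline w$ on $D$. Hence
$$\overline w(y^j)\le B_j(y^j)<\psi(x^j)\le\underline w(x^j).$$
In particular, $w$ is not constant. An increasing affine rescaling makes it a capacity.

**Step 4: conclusion.**

Capacities form a compact set, and each condition $\overline w(y)\le\underline w(x)$ is closed in $w$. By Step 3, one capacity satisfies this condition for all $(x,y)\in D^2\setminus\mathcal K$. Thus
$$\mathcal K\supseteq\{(x,y)\in D^2:\underline w(x)<\overline w(y)\}.$$
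The function $\underline w(x)-\overline w(y)$ is convex, and it is negative at points of $D^2$ near $(\mathbf0,\mathbf1)$. The displayed set is therefore dense in $\mathcal G_{\underline w}$. Since $\mathcal K$ is closed, the lemma follows. ∎

**Completing the proof.** The two lemmas give (a).

For (b) and (c), take the capacity $w$ from Lemma B.2 and set $\mu_i=w(e_i)$. Then $f_\mu\le w$ on the vertices, so $\hat f_\mu\le\overline w$. Also $\underline w(x_ie_i)=\mu_ix_i$. Consequently, if $(x,y)\in\mathcal G_{f_\mu}$, then
$$(x_ie_i,y)\in\mathcal G_{\underline w}\subseteq\mathcal K\subseteq\mathcal G\qquad\text{for every }i.$$
In (b), closure of $\mathcal K$ under $\vee$ gives $(x,y)\in\mathcal G$. In (c), the coordinatewise property gives the same conclusion. ∎

## C Proof of Theorem 4.2

Write $\hat V_i=V_i^{\hat\pi}$. Let $R_i$ be the set of states $s$ such that $\hat V_i=V_i^*$ at every state reachable from $s$ under $\hat\pi$, including $s$. The policy $\hat\pi$ never leaves $R_i$.

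**Lemma C.1.** *If $s\notin R_i$, then $\hat V_i(s)\le\hat V_{1-i}(s)$.*

*Proof.* Let $R$ be the set reachable from $s$ under $\hat\pi$, and let $\pi^i$ be optimal for $g_i$ from all states. Define $\pi'$ to equal $\hat\pi$ on $R$ and $\pi^i$ elsewhere. Both of its values agree with those of $\hat\pi$ on $R$.

Since $s\notin R_i$, the number $M=\max(V_i^{\pi'}-V_i^*)$ is positive. At a maximizing state $u$,
$$Q_i[V_i^{\pi'}](u,\pi^i(u))\le V_i^*(u)+\gamma M<V_i^{\pi'}(u).$$
Outside $R$ the first and last expressions are equal, so $u\in R$.

Obtain $\pi_t$ from $\pi'$ by using $(1-t)\hat\pi(u)+t\pi^i(u)$ at $u$, where $0<t<1$. Monotonicity of the Bellman operator gives $V_i^{\pi_t}\le V_i^{\pi'}$, strictly at $u$.

Strictness propagates backward. Suppose it holds at some state in $N(z,a)$, and let $p\in\mathbb P_{z,a}$ maximize $p\cdot V_i^{\pi_t}$. By Assumption F, $p\cdot V_i^{\pi_t}<p\cdot V_i^{\pi'}$. So strictness holds at $z$ whenever $\hat\pi(a|z)>0$. Following a path from $s$ to $u$ gives $V_i^{\pi_t}(s)<\hat V_i(s)$.

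If $\hat V_{1-i}(s)<\hat V_i(s)$, continuity in $t$ now gives $\Phi^{\pi_t}(s)<\Phi^{\hat\pi}(s)$ for small $t$. This contradicts Assumption U. ∎

We verify two invariants for $k=0,1$.

- **(I)** The policy $\pi$ never leaves $Z$, and $Q_k[U_k](s,\pi(s))\le U_k(s)+2\tau$ on $Z$.
- **(II)** $U_k\le\hat V_k+e$ everywhere. Here $e=0$ after Step 2, and $e=(i+1)\tau$ after pass $i$ of Step 3.

Note that $U_k=L_k$ outside $Z$, and values on $Z$ never change. So (I) needs checking only at newly added states.

Suppose $s\in R_i$ and $\hat\pi(a|s)>0$. Then
$$Q_i[\hat V_i](s,a)=Q_i[V_i^*](s,a)\ge V_i^*(s).$$
The $\hat\pi$-average of the left side is $V_i^*(s)$, so equality holds for each such $a$. Whenever (II) holds with $e\le\tau$, it follows that
$$Q_i[U_i](s,a)\le V_i^*(s)+\tau\le L_i(s)+2\tau.\tag{6}$$
That is, $a$ is $i$-tight.

**Step 2.** Both invariants hold by construction. By (6), $Z\supseteq R_0\cap R_1$.

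**Step 3, pass $i$.** At the start, $e=i\tau$. We claim that no state of $R_i\setminus Z$ is deleted.

As long as none has been, (6) shows that all actions of $\hat\pi$ on $R_i\setminus Z$ are admissible. So (a) deletes none of these states. Let $M$ be the maximum of $W^*-\hat V_j$ over $R_i\setminus Z$, if this set is nonempty. Using the actions of $\hat\pi$ in (b) gives $M\le\gamma\max\{M,i\tau\}$, so $M\le i\tau$.

A state $s\in R_i\setminus Z$ is not in $R_j$. Lemma C.1 therefore gives
$$W(s)\le\hat V_j(s)+i\tau\le\hat V_i(s)+i\tau=V_i^*(s)+i\tau\le L_i(s)+(i+1)\tau.$$
So (c) does not delete $s$ either, which proves the claim.

At the end of the pass, the first inequality above gives (II) on $Y\cap R_i$. On $Y\setminus R_i$, test (c) and Lemma C.1 give
$$W\le L_i+(i+1)\tau\le\hat V_i+(i+1)\tau\le\hat V_j+(i+1)\tau.$$
Invariant (I) holds for index $i$ by admissibility. For index $j$, greediness and $W\le W^*$ give
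$$Q_j[W](s,\pi(s))\le W^*(s)\le W(s)+\tau.$$

**Step 4.** Now $Y$ is disjoint from $R_0\cup R_1$, so $\hat V_0=\hat V_1$ on $Y$ by Lemma C.1. Let $M=\max_Y(W^*-\hat V_0)$. Using $q=\hat\pi(s)$ gives $M\le\gamma\max\{M,2\tau\}$. Thus (II) persists with $e=2\tau$. Greediness gives the inequality in (I) on $Y$, as before.

That inequality now holds at all states. Iterating the Bellman operator of $\pi$ yields
$$V_k^\pi\le U_k+2H\tau\le\hat V_k+4H\tau=\hat V_k+\epsilon.$$
Each pass of Step 3 solves at most $|S|$ equations on nonempty sets. So at most $2|S|+3$ equations are solved in total, which gives the bound on sweeps.

The last assertion follows as in [1]. If $\pi^*$ solves (1), then
$$\Phi^\pi(s_0)\le\Phi^{\pi^*}(s_0)+\epsilon/\lambda=\big(V_{c_0}^{\pi^*}(s_0)+\epsilon\big)/\lambda.$$
So the gap is at most $\epsilon$, and the violation is at most $(H+\epsilon)/\lambda\le\epsilon$. ∎

## D Proof of Corollary 5.1

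**(i)** Divide $b,\epsilon,\delta$ by $H$. A policy as described meets the coordinatewise guarantee
$$\mathcal G=\{(x,y):\ y_1\ge b,\ \text{ or both }x_0\le y_0+\epsilon\text{ and }x_1\le b+\delta\}.$$
By Theorem 4.1, $\mathcal G\supseteq\mathcal G_{f_\mu}$ for some $\mu$.

Take $0\le t<b$, $\epsilon<\epsilon'\le1$ and $\delta<\delta'\le1-b$. The pairs
$$\big((\epsilon',0),(0,t)\big)\quad\text{and}\quad\big((0,b+\delta'),(1-t,t)\big)$$
lie outside $\mathcal G$. Therefore
$$\mu_0\epsilon'>\mu_1t,\qquad\mu_1(b+\delta')>\mu_0(1-t)+\mu_1t.$$
Both weights are thus positive. In the limit, $\mu_0\epsilon\ge\mu_1b$ and $\mu_1\delta\ge\mu_0(1-b)$. Multiplying gives $\epsilon\delta\ge b(1-b)$.

Conversely, suppose this inequality holds. Take $\mu=(\delta,1-b)$, so that $0<\mu_0<\mu_1$. Checking the four vertices shows
$$\hat f_\mu(y)\le\min\{\mu_0y_0+\mu_1y_1,\ \mu_0+(\mu_1-\mu_0)y_1\}.$$
If $(x,y)\in\mathcal G_{f_\mu}$ and $y_1\le b$, the first bound gives $x_0\le y_0+b(1-b)/\delta\le y_0+\epsilon$. The second gives $x_1\le b+\delta$. Apply Proposition 1.

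**(ii)** Return to the original units. A policy optimal for $c_1$ alone is within $H/\lambda$ at all states, since $\Phi\ge0$.

Suppose error $\epsilon/\lambda$ were always attainable for some $\epsilon<H$. As at the end of Appendix C, this would give gap at most $\epsilon$ and violation at most $\delta=2H/\lambda$ from every feasible state. But $\delta\le b(H-b)/H$, so $\delta<H-b$ and $\epsilon\delta<b(H-b)$. This contradicts (i).

**(iii)** For $\mu=\mathbf1$, Proposition 1 gives $\max_ix_i\le\min\{1,m\max_iy_i\}$. This yields both upper bounds.

For any $\mu$, choose $i$ with $\mu_i$ smallest. Then $\hat f_\mu(\mathbf1/m)\ge\frac1m\sum_j\mu_j\ge\mu_i$, so $(e_i,\mathbf1/m)\in\mathcal G_{f_\mu}$. This pair has ratio $m$ and difference $1-1/m$. Both guarantees are coordinatewise, so Theorem 4.1 gives the lower bounds.

**(iv)** For ordinary instances, use $f(x)=\sum_ix_i$. In general, $\mu=\mathbf1$ gives $\sum_ix_i\le m\sum_iy_i$. For any $\mu$, choosing $j$ with $\mu_j$ largest gives $(\mathbf1,e_j)\in\mathcal G_{f_\mu}$, a pair with ratio $m$. Apply Theorem 4.1(b). ∎

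## E Proof of Theorem 6.1

We reduce from Monotone 3-SAT, in which every clause has only positive or only negative literals. This problem is NP-complete [14]. Encoding an assignment in a memoryless policy is a standard device [15].

Repeat clauses so that there are $2^d$ of them, with $d\ge1$. Set $c_0\equiv0$, and list costs as $(c_1,c_2)$.

- The clause states are the leaves of a binary tree of depth $d$ with root $s_0$. The root costs $(1,1)$, and the other internal nodes cost nothing. Nominally, each child has probability $1/2$.
- A positive clause costs $(\gamma,0)$ and a negative clause costs $(0,\gamma)$. The agent then moves to one of the clause's variables.
- At a variable, the action *true* costs $(0,1)$ and the action *false* costs $(1,0)$. Both lead to an absorbing state with zero cost.

Choose a rational KL radius below $\log2$ that allows probability $1-1/(6d)$ on either child. Then Assumption F holds, and $\gamma p\le p_0/2$. Put $\alpha=\gamma^{d+1}$ and $b_1=b_2=1+9\alpha/8$.

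Suppose the formula is satisfiable. Follow a satisfying assignment, and in each clause choose a variable that satisfies it. Every clause then has value $(\gamma,\gamma)$. Both constraint values equal $1+\alpha$ at the root and are at most 1 elsewhere. This policy is optimal and has margin $\xi=\alpha/8$. Its surrogate is 0 at all states, which is the least possible value. So Assumption U holds for every $\lambda$.

Now take any policy, and round each variable to its more likely action. If the resulting assignment falsifies a clause, one constraint value at that clause is at least $3\gamma/2$. Nature can reach the clause with probability $(1-1/(6d))^d\ge5/6$. That constraint then has value at least $1+5\alpha/4$ at the root, a violation of at least $\alpha/8$.

Thus every policy with violation at most $\epsilon=\alpha/16$ rounds to a satisfying assignment. Since $1/\alpha=4^{d+1}$ is polynomial in the size of the formula, the theorem follows. ∎

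Taking $c_1$ as the objective in these instances also shows that Assumption U cannot be dropped from Theorem 4.2's guarantee for (1), unless $\mathrm P=\mathrm{NP}$.

## F Proof of Theorem 6.2

By Valiant and Vazirani [16], $\mathrm{NP}=\mathrm{RP}$ if a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one. Take such a formula, with $n\ge2$ clauses.

The states are $s_0$, the clauses, and both literals of each variable. Positive literals have type 0 and negative literals have type 1. We first use signed costs $g_0,g_1$, with robust values $V_0,V_1$.

- At $s_0$, the costs are zero and nature chooses any distribution over the clauses.
- At a clause, the costs are zero. The agent selects one of its literals $\ell$, and nature chooses any distribution on $\{\ell,s_0\}$.
- At a literal $\ell$ of type $i$, the action *off* has costs $(g_i,g_{1-i})=(1,-4)$ and leads to $s_0$. The action *on* has costs $(4\gamma,-\gamma)$ and leads to the opposite literal $\bar\ell$.

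These sets are KL balls of any common radius at least $\log n$, around nominal rows that are uniform on their supports. The actual costs are $c_i=(g_i+4)/8\in[0,1]$. Hence $\Phi=(\max\{V_0,V_1\}+4H)/8$, with $H=200$.

Let $\hat\pi$ turn true literals on, turn false literals off, and select a true literal in each clause. Substitution into the Bellman equations shows that a false literal of type $i$ has $(V_i,V_{1-i})=(1,-4)$, and every other state has values $(0,0)$. So $\max\{V_0,V_1\}$ is 1 at false literals and 0 elsewhere.

**Bounds for an arbitrary policy.** Let $x_\ell$ be the probability of *on* at $\ell$. Nature can cycle through $s_0$ and the clauses at zero cost, so $V_i(s_0)\ge0$. Put $G_i=\min\{V_i(s_0),H/2\}$. Every clause has $V_i\ge\gamma G_i$.

For $\ell$ of type $i$, set $a=V_i(\ell)$ and $a'=4+V_i(\bar\ell)$. Then
$$
\begin{aligned}
a&=(1-x_\ell)\big(1+\gamma V_i(s_0)\big)+x_\ell\gamma a',\\
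a'&=(1-x_{\bar\ell})\gamma V_i(s_0)+x_{\bar\ell}(4-\gamma+\gamma a).
\end{aligned}
$$
Since $G_i\le H/2$, we have $4-\gamma+\gamma^3G_i\ge2+\gamma G_i$. The right sides therefore define a contraction that preserves the region $\{a\ge\gamma^2G_i,\ a'\ge\gamma G_i\}$. Its fixed point lies in this region. Substituting once more gives $a'\ge\gamma G_i+2x_{\bar\ell}$, and then
$$
V_i(\ell)\ge\gamma^2G_i+d_\ell,\qquad V_i(\bar\ell)\ge\gamma G_i-4,\qquad
d_\ell:=1-x_\ell+2\gamma x_\ell x_{\bar\ell}.\tag{7}
$$

Let $T=\{\ell:d_\ell\le1/3\}$. If $\ell\in T$, then $x_\ell\ge2/3$, and so $d_{\bar\ell}\ge1$. In particular, $T$ contains no pair of opposite literals.

**Case 1: $T$ meets every clause.** Every assignment extending $T$ satisfies the formula. By uniqueness, $T$ is exactly the set of true literals. By (7), $\max\{V_0,V_1\}$ is at least 1 at false literals, and it is nonnegative everywhere. So the policy improves on $\hat\pi$ at no state.

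**Case 2: $T$ misses a clause $C$.** At $C$, the literals of some type $i$ receive total probability at least $1/2$. Let nature proceed to the selected literal if it has type $i$, and return to $s_0$ otherwise. By (7),
$$V_i(C)\ge\gamma^3G_i+\gamma/6,\qquad V_i(s_0)\ge\gamma^4G_i+\gamma^2/6.$$
So either $G_i=H/2$, or
$$G_i\ge\frac{\gamma^2}{6(1-\gamma^4)}\ge\frac{\gamma^2H}{24}>8.$$
In both cases every state has $V_i\ge8\gamma^2-4>1$. Again the policy improves on $\hat\pi$ at no state.

Thus $\hat\pi$ is a uniform minimizer. In Case 2, $\Phi^\pi(s_0)>\Phi^{\hat\pi}(s_0)+1$. Any policy within $1/2$ of the optimum is therefore in Case 1, and its set $T$ is the satisfying assignment. ∎
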